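# SADDLE CONNECTIONS OF PRINCIPAL COMPONENT FLOWS

Claude

*Autonomous unpublished manuscript*

The heteroclinic orbits of the Oja-Brockett flow, of Brockett's sorting flow and of the weighted subspace flow are studied. For rapidly decreasing weights, the equilibria of the Oja-Brockett flow are shown to be connected according to the Bruhat order, as for the Toda flow. In general this picture is false. On open sets of data, all three flows have heteroclinic orbits that increase the Morse index, so they are not topologically equivalent to Morse-Smale flows. For the first two flows this happens whenever the eigenvalues and the weights are sufficiently dense in some intervals. The maximal length of a chain of saddle connections, which is quadratic in the dimension for the Toda flow, is shown to be exponential.

**Keywords:** principal component analysis, double bracket flow, phase portrait, Morse-Smale systems, Bruhat order

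## 1. Introduction

Learning rules for principal component analysis are usually studied through their averaged differential equations. Knowing that every solution converges, and which equilibria are stable, is only a first step towards a phase portrait. One also needs to know which equilibria are joined by orbits. These connections determine how the stable manifolds fit together, and which saddle points a slightly perturbed solution can visit on its way to the principal components.

We consider the flow of Xu (1993),

$$\dot X = AXD - XDX^\top AX,\qquad X\in\mathbb R^{n\times k}, \tag{1}$$

where $A$ is a covariance matrix and $D$ is a diagonal matrix of weights. For $D=I_k$ it is the subspace flow of Oja (1989). For $k=n$ it restricts to the flow

$$\dot Q = AQD-QDQ^\top AQ = Q\,[Q^\top AQ,D],\qquad Q\in \mathrm O(n), \tag{2}$$

of Brockett (1991), under which $H=Q^\top AQ$ obeys the double bracket equation $\dot H=[H,[H,D]]$. This equation diagonalizes matrices and sorts lists; see also (Helmke and Moore, 1994).

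Yoshizawa, Helmke and Starkov (2001) called (1) the Oja-Brockett flow. They proved that it is a gradient flow and that each solution converges to an equilibrium, and they treated the weighted subspace flow of Oja *et al.* (1992) in the same way. They also pointed out that the description of the stable manifolds of the unstable equilibria was open, even for Oja's flow. The critical points are by now well understood (Bozma *et al.*, 2018; Yoshizawa, 2026a; 2026b). For simple spectra, those of full rank correspond to permutations, and the Morse index is the number of inversions.

There is a natural candidate for the rest of the phase portrait. The Toda flow has the same equilibria and the same indices as (2), and so does the gradient flow of Brockett's cost function for a suitably adapted metric. These flows are Morse-Smale, i.e., their stable and unstable manifolds meet transversally. Their stable manifolds are Schubert cells, and their connections are given by the Bruhat order (Duistermaat *et al.*, 1983; Shub and Vasquez, 1987; Hilgert, 2008; Chernyakov *et al.*, 2014). In particular, every connection removes inversions, and a chain of connections has at most $n(n-1)/2$ links. The proofs rely on a linear group action that is not available for (2). Bloch and Karp (2023) showed that the choice of metric affects the preservation of total positivity. Whether it affects the connections between the equilibria does not seem to have been decided.

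In this paper we show that it does. The Bruhat order is the correct answer for (1) if $k\le2$ or if the weights decrease fast enough (Theorem 1). However, for $n\ge k\ge17$ the flow fails to be Morse-Smale on an open set of data, and for $k\ge36$ a single orbit can increase the number of inversions (Theorem 2). Such orbits exist for the standard weights $D=\operatorname{diag}(k,\dots,1)$ with $k$ large and every covariance matrix whose spectrum is sufficiently dense in some interval (Theorem 3).

Our main result, Theorem 4, is that this effect compounds. For $k=n\ge23$, the maximal length $\mathcal L(n)$ of a chain of connections, taken over all data with simple spectra, satisfies

$$7\,(8/7)^{\lfloor n/23\rfloor}\le \mathcal L(n)<2^n .$$

Moreover, any prescribed sequence of $T$ transpositions of a list occurs along a chain once $O(\log T)$ entries have been added. This is an analogue, for Brockett's sorter, of the long monotone paths of Klee and Minty (1972).

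The mechanism is geometric. When a unit with a dominant weight moves from one eigenvector to another, it carries the other units along by parallel transport, and in a suitable limit it acts on them as a reflection. Seven such reflections can exchange four pairs of eigenvectors, whereas the Bruhat order would allow only three. To turn this into a true orbit we use the theory of Fenichel (1979), in the spirit of the scattering maps of Delshams *et al.* (2008).

## 2. Connections of the Oja-Brockett Flow

After an orthogonal change of coordinates, let

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_k).$$

We assume that $\lambda_1>\dots>\lambda_n>0$ and $\mu_1>\dots>\mu_k>0$. The Stiefel manifold $\mathrm{St}=\{X^\top X=I_k\}$ is invariant under (1). The equilibria of rank $k$ are the matrices $X_wS$, where $X_w=(e_{w(1)},\dots,e_{w(k)})$, the map $w$ is injective, and $S$ is a diagonal sign matrix (Xu, 1993; Yoshizawa *et al.*, 2001). Only these equilibria are considered below.

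We call $w$ the *type* of the equilibrium. It is extended to a permutation of $\{1,\dots,n\}$ by appending the unused values in increasing order, and $\ell(w)$ denotes the number of inversions of this permutation. Put

$$r_w(j,a)=\operatorname{card}\{i\le j;\ w(i)\le a\}.$$

The *Bruhat order* is defined by $v\le u$ if $r_v(j,a)\ge r_u(j,a)$ for all $j\le k$ and $a\le n$. It is graded by $\ell$, and its covering relations are given by transpositions (Björner and Brenti, 2005, Ch. 2).

We first recall the linearization, cf. (Yoshizawa, 2026a).

**Lemma 1.** *An equilibrium of type $w$ is hyperbolic. Its unstable manifold has dimension $\ell(w)$ and is contained in $\mathrm{St}$.*

*Proof.* The maps $X\mapsto S'XS$, with sign matrices $S,S'$, commute with the flow, so it suffices to consider $X_w$. Put $a_i=\lambda_{w(i)}$, and let $z_{ij}$ be the variation of the entry $(w(i),j)$. The linearized equations are

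$$\dot z_{ij}=(a_i-a_j)\mu_jz_{ij}\quad(i>k),\qquad 
\dot z_{ij}=(a_i\mu_j-a_i\mu_i-a_j\mu_j)z_{ij}-a_j\mu_iz_{ji}\quad(i\le k).$$

The variable $z_{ii}$ has the eigenvalue $-2a_i\mu_i$. A pair $i<j\le k$ gives the eigenvalues $-(a_i\mu_i+a_j\mu_j)$ and $-(a_i-a_j)(\mu_i-\mu_j)$, the latter with eigenvector $z_{ij}=-z_{ji}$. Thus each inversion contributes one unstable direction, and all these directions are tangent to $\mathrm{St}$. ■

A *connection* $u\to v$ is a nonconstant solution that tends to equilibria of types $u$ and $v$ as $t\to-\infty$ and $t\to+\infty$, respectively. A *chain* of length $T$ is a sequence $w_0\to w_1\to\dots\to w_T$. By the sign symmetry, its orbits can be chosen so that each starts at the equilibrium where the preceding one ends.

A *block* of $w$ consists of a set $J$ of columns and the rows $w(J)$. The matrices that are orthogonal on the block and agree with $X_w$ elsewhere form an invariant manifold. On it, (1) is Brockett's flow (2) for the eigenvalues and weights of the block. The flow (2) does not change when multiples of the identity are added to $A$ and $D$. Replacing $(A,D)$ by $(aA,bD)$ with $ab>0$ only rescales time. We may therefore construct connections in blocks with indefinite data.

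A connection is called *robust* if it lies in a block and the stable and unstable manifolds of the flow on that block meet transversally along it. Compact parts of these manifolds depend continuously on the vector field in the $C^1$ topology (Palis and de Melo, 1982). Hence robust connections persist under small changes of $(A,D)$.

On a block with two columns $i<j$, the rotation angle satisfies

$$\dot\varphi=-\tfrac12(\lambda_{w(i)}-\lambda_{w(j)})(\mu_i-\mu_j)\sin2\varphi .$$

If $w(i)>w(j)$, this gives a robust connection that exchanges the two values. We call it *elementary*. Similarly, by rotating one column, $w(i)$ can be replaced by any smaller unused value. Thus there is always a chain from $u$ to $v$ when $v\le u$.

**Theorem 1.** *(i) Every chain has length less than $2^n$.*

*(ii) Let $\gamma=\min_a(\lambda_a-\lambda_{a+1})$, and assume that*

$$\Big(\frac{\mu_{j+1}}{\mu_j}\Big)^2\le\frac{\gamma}{k(\lambda_1-\lambda_n)},\qquad 2\le j\le k-1. \tag{3}$$

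*Then there is a chain from $u$ to $v$ if and only if $v\le u$. In particular, the longest chain has length $nk-k(k+1)/2$.*

*Proof.* Extend a connection $u\to v$ to a solution $Q(t)$ of (2) with weights $\mu_{k+1}=\dots=\mu_n=0$, and let $H=Q^\top AQ$. For $j\le k$, the function $h_j=H_{11}+\dots+H_{jj}$ satisfies

$$\dot h_j=2\sum_{a\le j<b}(\mu_a-\mu_b)H_{ab}^2\ge0. \tag{4}$$

These derivatives all vanish only at equilibria, so each connection increases some $h_j$. Since $h_j$ takes at most $\binom nj$ values on the equilibria, (i) follows.

For (ii) it remains to show that $r_v(j,\cdot)\ge r_u(j,\cdot)$. For $j=1$ this follows from (4), and for $j=n$ it is trivial. Otherwise, partition $H$ and the weight matrix after the $j$-th row and column. Let $B$ and $H_2$ be the upper right and lower right blocks of $H$, and let $D_1,D_2$ be the blocks of weights. Then

$$\dot H_2=[H_2,[H_2,D_2]]+C,\qquad C=B^\top BD_2+D_2B^\top B-2B^\top D_1B .$$

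The first term is removed by an orthogonal change of frame. For a unit vector $x$, and with the Frobenius norm of $B$,

$$x^\top Cx\le2\mu_{j+1}\|B\|\,\|Bx\|-2\mu_j\|Bx\|^2\le\frac{\mu_{j+1}^2}{2\mu_j}\|B\|^2 .$$

By (4), we have $2(\mu_j-\mu_{j+1})\int\|B\|^2dt\le j(\lambda_1-\lambda_n)$. Put $\rho=\mu_{j+1}/\mu_j$. Then $\rho=0$ for $j=k$, and $\rho^2\le1/3$ for $j<k$ by (3). Hence each ordered eigenvalue of $H_2$ increases along the connection by at most

$$\frac{\rho^2}{4(1-\rho)}\,j(\lambda_1-\lambda_n)<\gamma .$$

At both ends these are eigenvalues of $A$, namely those not used by the first $j$ columns. So none of them has increased, which gives $r_v(j,\cdot)\ge r_u(j,\cdot)$. ■

## 3. Parallel Transport and Reflections

We now construct a connection that is incompatible with the Bruhat order. For a unit vector $m$, let $s_m=I-2mm^\top$. The first lemma uses the familiar relation between reflections and interlacing spectra on the unit circle, cf. (Beukers and Heckman, 1989).

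**Lemma 2.** *Let $e\in\mathbb R^5$ be a unit vector. There are unit vectors $m_1,\dots,m_7\in\mathbb R^5$ with $1/\sqrt2<e^\top m_j<1$ and $s_{m_7}\cdots s_{m_1}=-I_5$.*

*Proof.* Let $\zeta=\exp(2\pi i/7)$. Choose $U\in\mathrm O(5)$ with $Ue=e$ and spectrum $\mathcal Z=\{1,\zeta^{\pm2},\zeta^{\pm3}\}$. For the polynomial $\chi(x)=(x^7+1)/(x^2-2x\cos\frac\pi7+1)$, partial fractions give

$$\frac{\chi(x)}{\det(xI-U)}=\frac{x^7+1}{x^7-1}\cdot\frac{x^2-2x\cos\frac{2\pi}7+1}{x^2-2x\cos\frac\pi7+1}=1+\sum_{z\in\mathcal Z}\frac{2zc_z}{x-z},$$

where

$$c_z=\frac17\cdot\frac{\operatorname{Re}z-\cos\frac{2\pi}7}{\operatorname{Re}z-\cos\frac\pi7}>0 .$$

Setting $x=0$ shows that $\sum c_z=1$. Moreover, $c_1=\frac27(1+\cos\frac\pi7)>\frac12$.

Choose a unit vector $m$ with $e^\top m=\sqrt{c_1}$ whose component in the invariant plane of $z,\bar z$ has squared norm $2c_z$. Then

$$\det(xI-s_mU)=\det(xI-U)\big(1+2m^\top U(xI-U)^{-1}m\big)=\chi(x).$$

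Since $\chi$ divides $x^7+1$ and $U^7=I$, we obtain

$$-I=(s_mU)^7=s_m\,s_{Um}\cdots s_{U^6m}.$$

Take $m_j=U^{7-j}m$. ■

Let $\Lambda$ be a symmetric operator on a Euclidean space $V$. Consider (2), on the orthonormal bases of $V$, with the data $\Lambda$ and $\operatorname{diag}(1,0,\dots,0)$. If $q$ is the first column of $Q$, then

$$q(t)=\frac{e^{t\Lambda}q(0)}{\|e^{t\Lambda}q(0)\|},\qquad \dot Q=(\dot qq^\top-q\dot q^\top)Q. \tag{5}$$

We call the solution operator of the second equation the *transport* along $q$. It is orthogonal, and it fixes all vectors orthogonal to the curve $q$. On vectors tangent to the sphere it is the usual parallel transport. It is also defined over infinite time intervals, because $\dot q$ decays exponentially.

Let $f$ be a unit eigenvector for a simple eigenvalue of $\Lambda$. Its stable manifold $K^+$ on the sphere is the open hemisphere centred at $f$ in the span of $f$ and the eigenvectors with smaller eigenvalues. Its unstable manifold $K^-$ is obtained in the same way from the larger eigenvalues.

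For $q\in K^\pm$, let $P^\pm(q)$ be the transport from $f$ to $q$ along the orbit of $q$. Then $P^\pm(q)f=q$ and $P^\pm(f)=I$. The map $P^\pm$ is smooth, since by (5) all derivatives of $\dot q(t)$ with respect to $q(0)\in K^\pm$ decay exponentially as $t\to\pm\infty$, locally uniformly.

**Lemma 3.** *Let $f,f'$ be unit vectors with $\Lambda f=-\beta f$ and $\Lambda f'=\alpha f'$, where $\alpha,\beta>0$, and let $E\subset\ker\Lambda$ be a subspace. For $y\in E\setminus\{0\}$, let $R(y)$ be the transport from $f$ to $f'$ along*

$$q(t)=\frac{e^{-\beta t}f+y+e^{\alpha t}f'}{\|e^{-\beta t}f+y+e^{\alpha t}f'\|}. \tag{6}$$

*Identify $\mathbb Rf'\oplus E$ and $\mathbb Rf\oplus E$ with one space $\mathbb Re\oplus E$ by sending $f'$ and $f$ to $e$. Then $R(y):\mathbb Rf'\oplus E\to\mathbb Rf\oplus E$ is a reflection $s_{m(y)}$, and $y\mapsto m(y)$ is a diffeomorphism onto the set of unit vectors with $1/\sqrt2<e^\top m<1$.*

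*Proof.* Put $\hat y=y/\|y\|$ and write $q=\cos\theta\,(\cos\psi\, f+\sin\psi\, f')+\sin\theta\,\hat y$. The longitude $\psi$ does not depend on $y$ and increases from $0$ to $\pi/2$. The latitude $\theta$ tends to $0$ at both ends.

The unit tangent vectors $\xi=-\sin\psi\,f+\cos\psi\,f'$ and $\eta=\partial q/\partial\theta$ satisfy $\eta^\top\dot\xi=\dot\psi\sin\theta$. Relative to the frame $(\xi,\eta)$, a parallel vector therefore turns through the angle $-\phi$, where

$$\phi=\int_0^{\pi/2}\sin\theta\,d\psi=\int_0^{\pi/2}\frac{\|y\|\,d\psi}{\sqrt{\|y\|^2+e^{2\alpha t(\psi)}+e^{-2\beta t(\psi)}}}.$$

The frame starts at $(f',\hat y)$ and ends at $(-f,\hat y)$. Hence

$$R(y)f'=-\cos\phi\,f-\sin\phi\,\hat y,\qquad R(y)\hat y=-\sin\phi\,f+\cos\phi\,\hat y ,$$

and $R(y)$ fixes the vectors of $E$ orthogonal to $y$. This is the reflection with $m(y)=\cos\frac\phi2\,e+\sin\frac\phi2\,\hat y$. Finally, $\phi$ increases from $0$ to $\pi/2$, with positive derivative, as $\|y\|$ goes from $0$ to $\infty$. ■

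We use the following form of a theorem of Fenichel (1979, Theorem 9.1). Let a smooth vector field depend smoothly on $\epsilon$. For $\epsilon=0$, let $\mathcal C_0$ be a compact manifold of equilibria, without boundary, whose normal eigenvalues have nonzero real parts. For small $\epsilon$, the orbits that stay near $\mathcal C_0$ form an invariant manifold $\mathcal C_\epsilon$. Its local stable (unstable) manifold is a union of discs, one through each $c\in\mathcal C_\epsilon$. Solutions starting on this disc approach the solution through $c$ as $t\to+\infty$ ($t\to-\infty$). The manifolds and the discs depend on $(c,\epsilon)$ with any prescribed finite smoothness.

**Lemma 4.** *Consider (2) with data $(\Lambda_\epsilon,\Delta_\epsilon)$ that depend smoothly on $\epsilon$ and reduce to those of (5) at $\epsilon=0$. Let $\Delta_\epsilon$ be diagonal, and let $f$ be a unit eigenvector of every $\Lambda_\epsilon$ whose eigenvalue is simple at $\epsilon=0$. Fix a sign, a point of $K^\pm$ and an orthonormal basis of $f^\perp$. For $(q,Y)$ near this pair and $\epsilon$ small, there are orthonormal bases $\Psi_\epsilon(q,Y)$ of $V$, of class $C^2$ in $(q,Y,\epsilon)$, such that*

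$$\Psi_0(q,Y)=(q,P^\pm(q)Y)$$

*and the solutions through $\Psi_\epsilon(q,Y)$ and $(f,Y)$ approach each other as $t\to\pm\infty$.*

*Proof.* The bases $(f,Y)$ form a compact manifold that is invariant for all $\epsilon$ and satisfies the hypotheses of Fenichel's theorem. For $\epsilon=0$, the disc through $(f,Y)$ consists of the points $(q,P^\pm(q)Y)$. This gives the claim for $q$ near $f$. For other $q$, choose a time $T$ for which the solution $q(T)$ of (5) is near $f$. Let $\varphi^\epsilon$ denote the flow, write $\varphi^\epsilon_T(f,Y)=(f,Y')$, and put $\Psi_\epsilon(q,Y)=\varphi^\epsilon_{-T}\big(\Psi_\epsilon(q(T),Y')\big)$. ■

Denote the standard basis of $\mathbb R^{16}$ by $f_0,\dots,f_7,g_1,\dots,g_8$, and put $N=\operatorname{diag}(7,5,3,1,-1,-3,-5,-7)$.

**Proposition 1.** *Let $0<\beta_0<\dots<\beta_7$, and let $p\ge7$ be an integer. For all sufficiently small $\epsilon>0$, the flow (2) with the data*

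$$A_\epsilon=\operatorname{diag}(\beta_0,-\beta_1,\beta_2,\dots,-\beta_7,\ \epsilon N),\qquad 
D_\epsilon=\operatorname{diag}(1,-\epsilon,\epsilon^2,\dots,\epsilon^6,\ (-\epsilon)^p,\ \epsilon^{p+1}N)$$

*has a transversal heteroclinic orbit from*

$$Q_-=(f_1,\dots,f_7,\ f_0,\ g_1,\dots,g_8)$$

*to*

$$Q_+=(f_0,\dots,f_6,\ -f_7,\ g_5,\dots,g_8,\ g_1,\dots,g_4).$$

*Proof.* We parametrize pieces of the two invariant manifolds and show that their limits for $\epsilon\to0$ meet transversally.

*Step 1: The limits.* Let $E=\operatorname{span}(g_1,\dots,g_8)$. For $1\le j\le8$, let $V_j^\pm$ be the span of the columns $j,\dots,16$ of $Q_\pm$. Keeping the first $j-1$ columns of $Q_\pm$ fixed gives a flow on the orthonormal bases of $V_j^\pm$. For $j\le7$, divide its vector field by $\epsilon^{j-1}$. It then satisfies the hypotheses of Lemma 4 with $\Lambda_0=(-1)^{j-1}A_0|_{V_j^\pm}$, where $f=f_{j-1}$ for the upper sign and $f=f_j$ for the lower sign. The hemispheres consist of the following unit vectors:

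$$\begin{aligned}
K_j^+&=\{q\in V_j^+;\ \ f_{j-1}^\top q>0,\ \ q\perp f_{j+1},f_{j+3},\dots\},\\
K_j^-&=\{q\in V_j^-;\ \ f_j^\top q>0,\ \ q\perp f_{j+2},f_{j+4},\dots\}.
\end{aligned} \tag{7}$$

Extend the transports $P_j^\pm=P_j^\pm(q_j)$ by the identity on the orthogonal complement of $V_j^\pm$. For $q=(q_1,\dots,q_7)$ with $q_j\in K_j^\pm$ and an orthonormal basis $Y$ of $V_8^\pm$, put

$$\Phi^\pm(q,Y)=\big(q_1,\ P_1^\pm q_2,\ \dots,\ P_1^\pm\cdots P_6^\pm q_7,\ P_1^\pm\cdots P_7^\pm Y\big)\in\mathrm O(16).$$

This is the composition of the seven maps $\Psi_0$. Near any given point, the composition $\Phi_\epsilon^\pm$ of the maps $\Psi_\epsilon$ converges to $\Phi^\pm$ in $C^1$. As $t\to\pm\infty$, the solution through $\Phi_\epsilon^\pm(q,Y)$ approaches the solution whose initial value consists of the first seven columns of $Q_\pm$ followed by $Y$.

Let $Y_\pm$ denote the last nine columns of $Q_\pm$. Let $\Sigma$ be the set of bases $Y_+\operatorname{diag}(I_5,Z)$ with $Z\in\mathrm{SO}(4)$ near $I_4$. Up to a time scale, $Z$ obeys (2) with the data $\operatorname{diag}(7,5,3,1)$ and $\operatorname{diag}(-1,-3,-5,-7)$, for which $I_4$ is asymptotically stable. Thus $\Sigma$ can be chosen independently of $\epsilon$ so that

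$$\Phi^-_\epsilon(q,Y_-)\in W^u(Q_-),\qquad \Phi^+_\epsilon(q,Y)\in W^s(Q_+)\quad(Y\in\Sigma).$$

It therefore suffices to find a transversal intersection of the map $\Phi^-(\cdot,Y_-)$ with the map $\Phi^+$ restricted to $Y\in\Sigma$.

*Step 2: Matching the first seven columns.* The equation $\Phi^-(q^-,Y_-)=\Phi^+(q^+,Y)$ is equivalent to

$$q_j^+=T_jq_j^-\quad(1\le j\le7),\qquad Y=T_8Y_-, \tag{8}$$

where $T_1=I$ and $T_{j+1}=P_j^+(q_j^+)^{-1}\,T_j\,P_j^-(q_j^-)$.

Fix $\tau>0$, and let $y=(y_1,\dots,y_7)$ with $y_j\in E\setminus\{0\}$. Let $q_j^+\in K_j^+$ be the point at time $-\tau$ on the curve (6) with

$$f=f_j,\quad f'=f_{j-1},\quad \beta=\beta_j,\quad\alpha=\beta_{j-1}$$

and with $y_j$ in place of $y$. Define $q_j^-=T_j^{-1}q_j^+$ recursively.

To see that this is legitimate, suppose that $T_j$ maps $V_j^-$ onto $V_j^+$ and fixes $f_j,\dots,f_7$, as is true for $j=1$. Then $q_j^-$ lies in $V_j^-$, is orthogonal to $f_{j+1},\dots,f_7$, and has a positive $f_j$-component. Hence $q_j^-\in K_j^-$, and both transports fix $f_{j+1},\dots,f_7$. Since $T_{j+1}f_j=f_{j-1}$, the supposition holds for $j+1$. We obtain

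$$\Phi^-(q^-(y),Y_-)=\Phi^+(q^+(y),T_8(y)Y_-)\qquad\text{for all }y. \tag{9}$$

Now let $\tau\to\infty$. The following limits hold in $C^1$, locally uniformly in $y$. We have $q_j^+\to f_j$, so the transport from $f_j$ to $q_j^+$ along (6) tends to $I$. Hence $P_j^+(q_j^+)^{-1}$ tends to the full transport $R_j(y_j)$ of Lemma 3. By induction, $T_j$ converges, $q_j^-\to f_j$ and $P_j^-(q_j^-)\to I$. Identify every $\mathbb Rf_j\oplus E$ with $\mathbb R^9=\mathbb Re\oplus E$, using the basis $e,g_1,\dots,g_8$. Then

$$T_8(y)Y_-\ \longrightarrow\ \Gamma(y):=s_{m_7}\cdots s_{m_1},\qquad m_j=m_j(y_j). \tag{10}$$

*Step 3: Matching the last nine columns.* Under this identification, $Y_+$ is the matrix that equals $-I$ on

$$M=\operatorname{span}(e,\ g_1-g_5,\ g_2-g_6,\ g_3-g_7,\ g_4-g_8)$$

and $I$ on $M^\perp$. By Lemmas 2 and 3 there is a point $y^0$ with $\Gamma(y^0)=Y_+$ and all $m_j\in M$. The $m_j$ span $M$, because $Y_+$ fixes no nonzero vector of $M$.

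We claim that $\Gamma$ is transversal to $\Sigma$ at $y^0$. Write $m\wedge x=mx^\top-xm^\top$. A variation of $m$ in a direction $x\perp m$ gives $s_m^{-1}ds_m=2\,m\wedge x$. By Lemma 3, variations of $y_j$ therefore produce all values

$$\Gamma^{-1}d\Gamma=m_j'\wedge x,\qquad x\in\mathbb R^9,\quad m_j'=s_{m_1}\cdots s_{m_{j-1}}m_j .$$

Since $m_j'-m_j\in\operatorname{span}(m_1,\dots,m_{j-1})$, the $m_j'$ also span $M$. A skew-symmetric matrix $\Omega$ orthogonal to all these values thus vanishes on $M$. If $\Omega$ is also orthogonal to $Y_+^{-1}T_{Y_+}\Sigma$, then $g_a^\top\Omega g_b=0$ for $5\le a,b\le8$. As $\mathbb R^9=M\oplus\operatorname{span}(g_5,\dots,g_8)$, it follows that $\Omega=0$. This proves the claim.

By (10), we can fix $\tau$ so large that $y\mapsto T_8(y)Y_-$ meets $\Sigma$ transversally at some point $y^*$. By (9), this gives an intersection point $Q^*$ of the two maps of Step 1.

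*Step 4: Transversality at $Q^*$.* Let $\mathcal T$ be the sum of the images of the derivatives of the two maps. Let $F_j$ be the space of tangent vectors to $\mathrm O(16)$ at $Q^*$ whose first $j-1$ columns vanish.

For $j\le7$, variations of $q_j^+$ alone or of $q_j^-$ alone give vectors in $F_j$. Since $T_j$ fixes $f_j,\dots,f_7$, formula (7) shows that $K_j^+$ and $T_jK_j^-$ meet transversally at $q_j^+$ in the unit sphere of $V_j^+$. Hence these variations realize every possible $j$-th column, and $F_j\subset\mathcal T+F_{j+1}$.

Differentiating (9) shows that $\mathcal T$ contains the image under $\partial_Y\Phi^+$ of the range of $d(T_8Y_-)$. It also contains the image of the tangent space of $\Sigma$. By Step 3, these two images span $F_8$. Thus $\mathcal T=F_1$. ■

## 4. Failure of the Morse-Smale Property

Take $p=8$ and $\beta_j=j+1$ in Proposition 1, and number the eigenvalues and the weights in decreasing order. We obtain a robust connection $u^*\to v^*$ with

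$$\begin{aligned}
u^*&=(13,14,15,16,\ 4,\ 5,6,7,8,\ 9,10,11,12,\ 1,2,3),\\
v^*&=(4,3,2,1,\ 16,\ 9,10,11,12,\ 5,6,7,8,\ 15,14,13).
\end{aligned}$$

Direct counting gives

$$\ell(u^*)=75,\qquad \ell(v^*)=36,\qquad r_{u^*}(9,8)=5,\qquad r_{v^*}(9,8)=4 .$$

In particular, $v^*\not\le u^*$.

**Theorem 2.** *Let $n\ge k\ge16$. For a nonempty open set of pairs $(A,D)$, the flow (1) has a robust connection $u\to v$ with*

$$v\not\le u,\qquad \ell(v)-\ell(u)=2k-71 .$$

*If $k\ge17$, the full stable and unstable manifolds are not transversal along it, either in $\mathbb R^{n\times k}$ or in $\mathrm{St}$. If $k\ge36$, the connection increases the Morse index.*

*Proof.* Add to the above block $k-16$ columns that remain at rest. Choose their weights between the ninth and tenth weights of the block, and their eigenvalues, in matching order, between its eighth and ninth eigenvalues. Let the $n-k$ unused eigenvalues be smaller than all others, and shift the data to make them positive.

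The values of $r(9,8)$ are unchanged. Each added column forms $17-2r(9,8)$ inversions with the block, that is, $7$ at the beginning and $9$ at the end. Hence

$$\ell(v)-\ell(u)=2(k-16)-39 .$$

All this persists under small changes of $(A,D)$.

Now let $k\ge17$, and consider the involution that changes the signs of one added column and of its row. It commutes with the flow and fixes the connection pointwise. The tangent spaces of the two invariant manifolds along the connection therefore split into even and odd parts, whose dimensions are the same as at the respective equilibria. By the proof of Lemma 1, the odd part of the unstable tangent space has dimension $7$. The odd part of the stable tangent space has codimension $9$ among all odd vectors, both in $\mathbb R^{n\times k}$ and in the tangent space of $\mathrm{St}$. So the two tangent spaces do not span. ■

That a symmetry can make a nontransversal intersection persistent is well known (Field, 1977). Here the symmetry is present for all data.

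The data of Proposition 1 look special, but they only have to occur in one block, approximately and up to affine maps. Call a finite set of real numbers *$\delta$-dense* if there is an interval $\mathcal I$ of positive length $|\mathcal I|$ such that every point of $\mathcal I$ is within $\delta|\mathcal I|$ of the set.

**Theorem 3.** *There is an absolute constant $\delta>0$ with the following property. If the eigenvalues of $A$ and those of $D$ both form $\delta$-dense sets, then (1) has a connection $u\to v$ with $\ell(v)>\ell(u)$.*

*Proof.* Take data from Theorem 2 with $n=k=36$, and move both spectra into $(0,1)$ by increasing affine maps. Choose $\delta$ so that changes of at most $2\delta$ keep the spectra in $(0,1)$, preserve their strict order and preserve the connection.

Let $A$ and $D$ be as in the statement. One open half $\mathcal I'$ of the interval for $A$ contains at most $n/2$ eigenvalues. One open half $\mathcal J'$ of the interval for $D$ contains at most $k/2$ weights. Rescaling $\mathcal I'$ and $\mathcal J'$ to $(0,1)$, we find in them 36 eigenvalues and 36 weights whose block carries a connection that creates one more inversion than it removes.

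Assign eigenvalues outside $\mathcal I'$ to all other columns with weights in $\mathcal J'$. This is possible because $k/2\le n/2$. Complete the type arbitrarily. Every entry of the resulting permutation that is outside the block now has its position outside the range of the block's positions, or its value outside the range of the block's values. The number of inversions it forms with the block is therefore the same at both ends. Hence $\ell(v)=\ell(u)+1$. ■

**Corollary 1.** *In the situation of Theorem 3, or of Theorem 2 with $k\ge36$, the flow on $\mathrm{St}$ is not topologically equivalent to a Morse-Smale flow. Its stable manifolds are not the cells of a CW decomposition. In particular, no homeomorphism carries them to the Schubert cells lifted from the flag manifold.*

*Proof.* A topological equivalence preserves connections and the dimensions of unstable manifolds. In a Morse-Smale flow, these dimensions decrease along every connection between equilibria. This proves the first claim.

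The initial equilibrium of the connection lies in the closure of the stable manifold of the final one, although its own stable manifold has larger dimension. In a CW decomposition, the boundary of a cell meets only cells of smaller dimension. ■

**Remark 1.** The weights $k,k-1,\dots,1$ are $\delta$-dense for all large $k$. Let $A$ be the sample covariance matrix of $n'$ independent standard Gaussian vectors in $\mathbb R^n$, where $n\to\infty$ and $n/n'$ converges to a number in $(0,1)$. By the theorem of Marchenko and Pastur (1967), its spectrum is $\delta$-dense with probability tending to one. For this model, Corollary 1 thus describes the typical case.

## 5. Chains of Exponential Length

Proposition 1 lets fast units create inversions among slower ones. We now show that two applications turn seven inverted pairs into eight, and that this can be iterated.

**Theorem 4.** *Let $L\ge1$, $\nu\ge0$ and $n\ge k\ge23L+\nu$. There are a nonempty open set of pairs $(A,D)$ and a set $J$ of $\nu$ consecutive indices with the following properties.*

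*(i) The flow (1) has a chain of length at least $7(8/7)^L$.*

*(ii) Let $\pi_0,\dots,\pi_T$ be permutations of $J$, each differing from the preceding one by a transposition, with $T\le7(8/7)^L$. Then there is a chain along which $\pi_0,\dots,\pi_T$ occur, in this order, as restrictions of the types to $J$.*

*All connections in these chains are robust.*

*Proof.* We may assume that $n=k=23L+\nu$, since further eigenvalues and weights can be placed below all others. Put

$$b_j=(-1)^j(j+1)\quad(0\le j\le14),\qquad d_j=(-\epsilon)^{j-1}\quad(1\le j\le15).$$

For $0\le l<L$ we use two groups of data:

| group | size | eigenvalues | weights |
|---|---|---|---|
| $\mathcal G_l$ | 15 | $\epsilon^{2l}b_0,\dots,\epsilon^{2l}b_{14}$ | $\epsilon^{16l}d_1,\dots,\epsilon^{16l}d_{15}$ |
| $\mathcal B_l$ | 8 | diagonal of $\epsilon^{2l+1}N$ | diagonal of $\epsilon^{16l+15}N$ |

The last group $J$ has $\nu$ distinct eigenvalues of modulus at most $\epsilon^{2L}$ and $\nu$ distinct weights of modulus at most $\epsilon^{16L}$. At the end, the data are shifted to make them positive.

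Let $\epsilon<1/15$, and list the eigenvalues and the weights in decreasing order. Each group occupies the same indices in both lists, and the groups are nested in the order $\mathcal G_0,\mathcal B_0,\mathcal G_1,\dots,\mathcal B_{L-1},J$. More precisely, all later groups lie between the eighth and ninth indices of $\mathcal G_l$, and between the fourth and fifth indices of $\mathcal B_l$. We describe four operations on the types that map each group to itself, numbering the indices within each group from 1.

*Loading.* Call $\mathcal G_l$ *loaded* if it carries the permutation $(1\ 9)(2\ 10)\cdots(7\ 15)$. This state is obtained from the identity by seven transpositions. Apart from the scale factors, it pairs $d_j$ with $b_j$ for $j\le14$, and $d_{15}$ with $b_0$.

*Release.* Call $\mathcal B_l$ *full* if it carries $(1\ 5)(2\ 6)(3\ 7)(4\ 8)$. Each of these transpositions can be undone by an elementary connection, which we call a *release* of $\mathcal B_l$.

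*Discharge.* Suppose that $\mathcal G_l$ is loaded and $\mathcal B_l$ carries the identity. Apply Proposition 1, with $p=14$ and $\beta_j=j+1$, to the block formed by the columns $d_1,\dots,d_7,d_{15}$ and $\mathcal B_l$. This fills $\mathcal B_l$ and pairs $d_{15}$ with $b_7$. Perform four releases.

Next take the block formed by $d_8,\dots,d_{15}$ and $\mathcal B_l$. Multiply its eigenvalues by $-\epsilon^{-2l}$ and its weights by $-\epsilon^{-16l-7}$, and number $\mathcal B_l$ backwards. This is the situation of Proposition 1 with $p=7$ and $\beta_j=j+8$. The full state is invariant under the renumbering, so $\mathcal B_l$ is filled again. Perform four more releases, and sort $\mathcal G_l$ by elementary connections.

A discharge thus contains eight releases and leaves the identity on both groups. Only two instances of Proposition 1 are used, so one value of $\epsilon$ serves for all $l$ and $L$.

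*Transfer.* A release of $\mathcal B_l$ can be replaced by a chain that has the same effect on $\mathcal B_l$ and, in addition, exchanges any two prescribed entries of a later group. If these entries are inverted, one more elementary connection suffices. Otherwise, by the nesting, the four entries involved have the relative order $4231$, and we use the elementary connections

$$4231\to3241\to3214\to2314\to1324 .$$

Now start from the type in which all $\mathcal G_l$ are loaded, all $\mathcal B_l$ carry the identity and $J$ carries $\pi_0$. Define

$$t_1=8,\qquad t_{l+1}=8+8\lfloor t_l/7\rfloor .$$

We claim that for $1\le l\le L$ there is a chain from this type that involves only the groups up to $\mathcal B_{l-1}$ and contains $t_l$ releases of $\mathcal B_{l-1}$.

For $l=1$, discharge $\mathcal G_0$. To pass from $l$ to $l+1$, first discharge $\mathcal G_l$. Then run the chain for $l$, replacing its releases of $\mathcal B_{l-1}$ by transfers that load $\mathcal G_l$. After every seventh transfer, insert a discharge of $\mathcal G_l$. The inserted steps do not affect the earlier groups, so the result is a chain. It contains $t_{l+1}$ releases of $\mathcal B_l$, which proves the claim.

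Since $t_{l+1}>8t_l/7$, we have $t_L\ge7(8/7)^L$, and (i) follows. For (ii), replace the first $T$ releases of $\mathcal B_{L-1}$ by transfers that perform the prescribed transpositions on $J$. Apart from elementary connections, all these chains use only the $2L$ blocks to which Proposition 1 was applied. They therefore persist on a common neighbourhood of the data. ■

Together with Theorem 1(i), this proves the bounds on $\mathcal L(n)$ stated in the Introduction.

**Remark 2.** By (4), the types in a chain are distinct. A solution can be made to pass arbitrarily close to all of its equilibria by finitely many jumps of arbitrarily small total size, one near each equilibrium. We do not claim that an unperturbed solution does so, and Theorem 4 is not a lower bound on the convergence time from random initial values. The numerical constants in Theorems 2 and 4 have not been optimized.

## 6. The Weighted Subspace Flow

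Finally, we consider the flow of Oja *et al.* (1992),

$$\dot X=AX-XX^\top AXD. \tag{11}$$

The matrices $X_wSD^{-1/2}$ are equilibria of (11), and we again call $w$ their type. Connections and chains are defined as before.

**Proposition 2.** *Let $(A_0,D_0)$ be data as in Section 2, and put $A=I+hA_0$ and $D=I-hD_0$. For all sufficiently small $h>0$, the equilibria of (11) of type $w$ are hyperbolic with $\ell(w)$ unstable directions. Whenever (1) with the data $(A_0,D_0)$ has a robust connection $u\to v$, the flow (11) has a connection $u\to v$ that persists under small changes of $(A,D)$.*

*Proof.* The matrices that agree with $X_wD^{-1/2}$ outside a block form an invariant set of (11). Consider the flow on such a square block. For $h=0$ it is $\dot X=X-XX^\top X$, and the orthogonal matrices form a manifold of equilibria with normal eigenvalue $-2$. By Fenichel's theorem, there is an attracting invariant manifold

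$$X=QP,\qquad P=P(Q,h)=P^\top=I+hP_1(Q)+O(h^2),$$

parametrized by orthogonal $Q$. It contains the equilibria under consideration, at the signed permutation matrices $Q$. With $\Omega=Q^\top\dot Q$, $H_0=Q^\top A_0Q$ and $H=I+hH_0$, equation (11) becomes

$$\Omega P+\dot P=HP-P^2HPD. \tag{12}$$

Here $\Omega=h\Omega_1+O(h^2)$, and hence $\dot P=O(h^2)$. The terms of order $h$ give $\Omega_1=D_0-2P_1$. The left side is skew-symmetric and the right side is symmetric, so $\Omega_1=0$ and $P_1=D_0/2$. Subtracting from (12) its transpose, we obtain

$$\Omega P+P\Omega=[H,P]-(P^2HPD-DPHP^2)=\tfrac12h^2[H_0,D_0]+\tfrac32h^2[H_0,D_0]+O(h^3).$$

Thus $h^{-2}\dot Q$ converges in $C^1$ to $Q[H_0,D_0]$, which is the vector field (2). Its transversal connections therefore persist. They are also transversal in the space of all square matrices, because the invariant manifold is attracting.

Applied to the block of all $k$ columns, this gives hyperbolicity and the number of unstable directions within the used rows. An unused row $a$ contributes the eigenvalues $A_{aa}-A_{w(j)w(j)}$, $j\le k$, which have the same signs as in Lemma 1. Since there are finitely many types, one bound on $h$ suffices. ■

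**Theorem 5.** *(i) For $n\ge k\ge36$, there is a nonempty open set of pairs $(A,D)$ for which the weighted subspace flow (11) has a connection that increases the Morse index by $2k-71$.*

*(ii) For $L\ge1$ and $n\ge k\ge23L+\nu$, there is a nonempty open set of pairs $(A,D)$ for which (11) has the chains described in Theorem 4(i) and (ii).*

*Proof.* Apply Proposition 2 to the robust connections of Theorems 2 and 4. ■
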